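\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{prop}{Proposition}[section]
\newtheorem{theorem}[prop]{Theorem}
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{corr}[prop]{Corollary}
\newtheorem{defi}[prop]{Definition}
\newtheorem{question}{Question}
\newtheorem*{mainq}{Main Question}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Banach lattices with infinite-dimensional SPR subspaces]{Banach lattices with infinite-dimensional subspaces doing stable phase retrieval}
\author{Claude}
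\date{Autonomous unpublished manuscript}

\begin{abstract}
Motivated by a theorem of Freeman, Oikhberg, Pineau and Taylor on $C(K)$-spaces, we characterize the Banach lattices that contain an infinite-dimensional subspace doing stable phase retrieval (SPR). The answer is the same for real and complex scalars, and the subspace can always be chosen with an unconditional basis. The latter is optimal: for every space $F$ with an unconditional basis there is a Banach lattice whose infinite-dimensional SPR subspaces are, up to isomorphism, exactly the infinite-dimensional subspaces of $F$. We also determine which Banach lattices contain an SPR copy of $c_0$, and we settle the case of AM-spaces, raised by Bilokopytov.
\end{abstract}

\maketitle

\section{Introduction}

Detectors in optics and crystallography record the size of a wave and lose its phase. \emph{Phase retrieval} is the task of reconstructing a signal $f$ from $|f|$, up to a constant factor of modulus one, knowing that $f$ belongs to a given linear space. Since data are noisy, the reconstruction has to be \emph{stable}, and in infinite dimensions this is a severe requirement. It always fails for frames and continuous frames of Hilbert spaces \cite{CCD,AG}, and the first infinite-dimensional subspaces of $L_2$ on which it holds were found only recently \cite{CDFF,CPT}.

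Freeman, Oikhberg, Pineau and Taylor \cite{FOPT} placed the problem in the setting of Banach lattices (we follow \cite{AB,MN} for their basic theory). There, the first thing to ask about a given lattice is whether stable recovery is possible on any of its infinite-dimensional subspaces. The purpose of this article is to answer this for all Banach lattices.

\subsection{Motivation and preliminary results}
Throughout, $X$ is a real Banach lattice and $X_\C$ is its complexification. Subspaces are closed, and $S_E$ is the unit sphere of $E$.

\begin{defi}
A subspace $E$ of $X$ or of $X_\C$ does \emph{stable phase retrieval (SPR)} if there is $C\geq 1$ such that
\[\min_{|\lambda|=1}\|f-\lambda g\|\leq C\bigl\||f|-|g|\bigr\|\qquad\text{for all } f,g\in E.\]
\end{defi}

We will use two known facts, both valid over either field. The first is in \cite[Theorem 3.4]{FOPT} and \cite[Proposition 2.5]{CGH}. The second follows from \cite[Theorem 3.10]{FOPT}; see the proof of \cite[Lemma 2.2]{GHT}.

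\begin{theorem}\label{thm:facts}
Let $E$ be a subspace of $X$ or of $X_\C$.
\begin{enumerate}[(a)]
\item If $E$ does SPR, there is $c>0$ such that $\||x|\wedge|y|\|\geq c$ for all $x,y\in S_E$.
\item If $E$ fails SPR, then for every $\eps>0$ each dense linear subspace of $E$ contains vectors $f,g$ with $\|g\|\leq\|f\|=1$, $\min_{|\lambda|=1}\|f-\lambda g\|\geq 1/\sqrt2$ and $\||f|-|g|\|<\eps$.
\end{enumerate}
\end{theorem}

The existence problem has been solved in two classes. An order continuous real Banach lattice has an infinite-dimensional SPR subspace exactly when it has an infinite-dimensional subspace with no normalized almost disjoint sequence \cite[Theorem 5.1]{FOPT}. For $C(K)$-spaces the answer involves the derived set $K'$. It is \cite[Theorem 6.1]{FOPT} for real scalars and \cite[Theorem 1.3]{GHT} for complex scalars.

\begin{theorem}\label{thm:CK}
A space $C(K)$ contains an infinite-dimensional SPR subspace if and only if it contains an isometric SPR copy of $c_0$, if and only if $K'$ is infinite.
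\end{theorem}

The set $K'$ is infinite precisely when the order continuous part of $C(K)$ has infinite codimension. This suggested the following question.

\begin{question}[{\cite[Question 5.4]{B}, see \cite[Question 4]{GH}}]\label{q:B}
Does an AM-space $X$ contain an infinite-dimensional SPR subspace as soon as its order continuous part $X^a$ has infinite codimension?
\end{question}

In their study of SPR copies of $C[1,\omega^\alpha]$, Garc\'ia-S\'anchez and de Hevia took two steps beyond $C(K)$-spaces. They proved that in any Banach lattice with an infinite-dimensional SPR subspace the closed span of the atoms has infinite codimension \cite[Proposition 2.3]{GH}. They also found an AM-space as in Question \ref{q:B} with no SPR copy of $c_0$ \cite[Proposition 4.12]{GH}. In their example the failure of order continuity occurs at infinitely many places, but it becomes weaker and weaker. This indicates that one should measure that failure, and doing so is our starting point for the general problem.

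\begin{mainq}
Which Banach lattices contain an infinite-dimensional SPR subspace? Does the answer depend on the scalar field, and what can such a subspace be required to look like?
\end{mainq}

\subsection{Summary of the results}
For a sequence $(u_n)$ and $a\in c_{00}$ we write $u(a)=\sum_n a_nu_n$. We write $a<b$ if $\max\supp a<\min\supp b$.

\begin{defi}\label{def:linked}
Let $(u_n)$ and $(w_n)$ be two sequences in $X_+$, each of them disjoint, with $\|u_n\|=1$. They form a \emph{linked pair} if there is $0<\delta\leq1$ such that
\begin{align}
\|w(a)\|&\leq\|u(a)\| &&\text{for all } a\in c_{00},\tag{L1}\label{L1}\\
\|u(a)\wedge w(b)\|&\geq\delta\min\{\|u(a)\|,\|u(b)\|\} &&\text{for all non-negative } a<b.\tag{L2}\label{L2}
\end{align}
\end{defi}

Our answer to the Main Question is as follows.
\begin{itemize}
\item $X$ contains an infinite-dimensional SPR subspace if and only if $X_\C$ does, if and only if one of the following holds (Theorem \ref{thm:main}):
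\begin{enumerate}
\item[(A)] some lattice homomorphism from $X$ into an $L_1$-space is an isomorphism on an infinite-dimensional reflexive subspace;
\item[(B)] $X$ contains a linked pair.
\end{enumerate}
The subspace can then be chosen with an unconditional basis.
\item Nothing more can be required of the subspace. For every $F$ with an unconditional basis, some Banach lattice has as its infinite-dimensional SPR subspaces exactly those of $F$, up to isomorphism (Theorem \ref{thm:prescribed}).
\item $X$ contains an SPR copy of $c_0$ if and only if it contains a disjoint $c_0$-sequence whose terms fail to be order continuous uniformly (Theorem \ref{thm:c0}). With this condition Theorem \ref{thm:CK} extends to all AM-spaces, whereas Question \ref{q:B} has a negative answer (Corollaries \ref{cor:AM} and \ref{cor:B}).
\end{itemize}
Condition (A) is the probabilistic source of SPR, familiar from $L_p$-spaces. The theorem says that there is just one other source, and that disjoint sequences detect it. As an illustration we decide the problem for all vector-valued spaces $C(K;Y)$ in terms of $K$ and $Y$ (Corollary \ref{cor:vector}).

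In Section \ref{sec:obs} we introduce a seminorm that plays the role of $K'$. In Section \ref{sec:red} we use it to prove that (A) or (B) is necessary. Section \ref{sec:main} contains the constructions and the main theorems.

Any countable subset of $X$ lies in a principal ideal, which by Kakutani's theorem can be identified with a space $C(\Omega)$. The same applies to $X_\C$. We use this to define vectors and to check lattice inequalities pointwise. Norms are always those of $X$.

\section{Some observations on a derived seminorm}\label{sec:obs}

For $x$ in $X$ or $X_\C$, put
\[\rho(x)=\sup\Bigl\{\limsup_n\|d_n\| : (d_n)\text{ is a disjoint sequence in }[0,|x|]\Bigr\}.\]
By the Riesz decomposition property $\rho$ is a lattice seminorm. It is dominated by the norm, and its kernel is $X^a$.

In $C(K)$ we have $\rho(f)=\sup_{K'}|f|$. Indeed, disjoint functions of norm greater than $r$ below $|f|$ give infinitely many points where $|f|>r$, and these accumulate in $K'$. Conversely, an open set meeting $K'$ contains infinitely many disjoint non-empty open sets.

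The next lemma is a quantitative form of a standard disjointification argument (compare \cite[Section 2.3]{MN}).

\begin{lemma}\label{lem:disj}
Let $q\leq\|\cdot\|$ be a lattice seminorm on $X$, let $v\in X_+$, and let $(z_\alpha)$ be a weakly null net in $[0,v]$ with $\limsup_\alpha q(z_\alpha)>r$. Then there is a disjoint sequence $(d_n)$ in $[0,v]$ with $q(d_n)>r$ for all $n$.
\end{lemma}

\begin{proof}
Passing to a subnet, we find $\eps>0$ and positive functionals $\psi_\alpha$ dominated by $q$ such that $\psi_\alpha(z_\alpha)>r+\eps(1+\|v\|)$ and $(\psi_\alpha)$ has a weak$^*$ limit $\psi$. Choose inductively terms $z_n=z_{\alpha_n}$, $\psi_n=\psi_{\alpha_n}$ with $\psi(z_n)<2^{-n}\eps^2$ and $\psi_n(z_k)<2^{-k}\eps^2$ for $k<n$. Put
\[d_n=\Bigl(z_n-\eps v-\eps^{-1}\sum_{k<n}z_k\Bigr)^+.\]
If $k<n$, then $d_k\leq(z_k-\eps v)^+$ and $d_n\leq\eps^{-1}(\eps v-z_k)^+$, so $d_k\wedge d_n=0$. Moreover, $q(d_n)\geq\psi_n(d_n)\geq\psi_n(z_n)-\eps\|v\|-\eps>r$.
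\end{proof}

\begin{corr}\label{cor:functional}
For all $v\in X_+$ and $\eta>0$ there is $\phi\in X_+^*$ such that
\[\|z\|\leq\rho(v)+\eta+\phi(z)\qquad\text{for all } z\in[0,v].\]
\end{corr}

\begin{proof}
Otherwise, pick a vector $z_\phi$ violating the inequality for each $\phi\in X^*_+$. If $\psi\geq0$ and $\phi\geq k\psi$, then $\psi(z_\phi)\leq\|v\|/k$. So the net $(z_\phi)$ is weakly null, and Lemma \ref{lem:disj} gives $\rho(v)\geq\rho(v)+\eta/2$.
\end{proof}

If $(u_n),(w_n)$ is a linked pair, the vectors $u(|a|)\wedge(\|u(a)\|w_n)$, $n\in\N$, are disjoint. Hence \eqref{L2} gives
\begin{equation}\label{eq:rho-u}
\rho(u(a))\geq\delta\|u(a)\|\qquad\text{for all } a\in c_{00}.
\end{equation}
In particular, (B) never holds in an order continuous lattice. The simplest linked pairs come from the following condition:
\begin{enumerate}
\item[(C)] there is a disjoint sequence $(u_n)$ in $X_+$ such that $\sup_n\|u_1+\dots+u_n\|<\infty$ and $\inf_n\rho(u_n)>0$.
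\end{enumerate}
For $X=C(K)$ this says that $K'$ is infinite. The next construction follows the pattern of \cite[Theorem 6.1]{FOPT} and \cite[Proposition 3.8]{GH}. Here and below, note that it suffices to check \eqref{L2} when $\|u(a)\|=\|u(b)\|=1$.

\begin{lemma}\label{lem:C-B}
If (C) holds, then $X$ contains a linked pair with $(u_n)$ equivalent to the unit vector basis of $c_0$.
\end{lemma}

\begin{proof}
Normalize $(u_n)$ and let $M$ bound its partial sums. There is $r>0$ such that each $[0,u_m]$ contains a disjoint sequence $(d_{mn})_{n>m}$ with $\|d_{mn}\|\geq r$. The vectors $w_n=M^{-1}\sum_{m<n}d_{mn}$ are disjoint, and $\|w(a)\|\leq\|a\|_\infty\leq\|u(a)\|$. If $a<b$ are non-negative and $\|u(a)\|=\|u(b)\|=1$, there are $m<n$ with $a_m,b_n\geq1/M$. Then $u(a)\wedge w(b)\geq M^{-2}d_{mn}$.
\end{proof}

\section{A reduction of the question to disjoint sequences}\label{sec:red}

We now show that an arbitrary SPR subspace gives rise to (A) or (B). In the main case we select a sequence $(x_n)$ in the subspace such that the points where three of its terms are visible contribute almost nothing to the overlaps. The sequence $(u_n)$ then records the first visible term at each point, and $(w_n)$ records the second.

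\begin{prop}\label{prop:necessity}
Let $E$ be an infinite-dimensional subspace of $X$ or of $X_\C$ such that $\||x|\wedge|y|\|\geq c>0$ for all $x,y\in S_E$. Then at least one of the following holds:
\begin{enumerate}[(1)]
\item $E$ is reflexive and $X$ satisfies (A);
\item $X$ satisfies (C);
\item $X$ contains a linked pair with $(u_n)$ equivalent to a basic sequence in $E$.
\end{enumerate}
\end{prop}

\begin{proof}
\emph{Step 1: the first two alternatives.} Suppose that there are $\phi\in X_+^*$ and $v\in X_+$ with
\begin{equation}\label{eq:strong}
\inf_{y\in S_E}\phi(|y|\wedge v)>0.
\end{equation}
The Hausdorff completion of $X$ under $\phi(|\cdot|)$ is a space $L_1(\mu)$, and the canonical map $J:X\to L_1(\mu)$ is a lattice homomorphism. By \eqref{eq:strong}, $J$ (complexified if necessary) is an isomorphism on $E$. Since $\||d_n|\wedge Jv\|\to0$ for every disjoint sequence $(d_n)$ in $L_1(\mu)$, \eqref{eq:strong} also shows that $J(E)$ has no normalized almost disjoint sequence. By the Kadec--Pe\l czy\'nski theorem (see \cite[Sections 5.2 and 7.2]{AK}), $E$ is reflexive. For real scalars this is (1).

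For complex scalars, regard $E$ as a real space. If $J\circ\Re$ were strictly singular on $E$, so would be $z\mapsto J\Im z=-J\Re(iz)$, and hence $J$ itself. Thus $J\circ\Re$ is an isomorphism on some infinite-dimensional real subspace $H$ of $E$. Then $J$ is an isomorphism on the reflexive space $\Re H\subseteq X$, and (1) holds again.

Assume from now on that \eqref{eq:strong} fails for all $\phi$ and $v$. Then there is a net $(y_\alpha)$ in $S_E$ such that $|y_\alpha|\wedge v\to0$ weakly for every $v\in X_+$. Applying Lemma \ref{lem:disj} to $|y_\alpha|\wedge|x|$ with $x\in S_E$, we obtain
\begin{equation}\label{eq:rho-E}
\rho(x)\geq c\|x\|\qquad\text{for all } x\in E.
\end{equation}
If $\limsup_\alpha\rho(|y_\alpha|\wedge v)>0$ for some $v$, then Lemma \ref{lem:disj} with $q=\rho$ gives (C), because the partial sums of a disjoint sequence in $[0,v]$ stay below $v$. So we may also assume that $\rho(|y_\alpha|\wedge v)\to0$ for every $v\in X_+$. We prove (3).

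\medskip
\emph{Step 2: the selection.} Put $\eps=c^2/24$, $\eta_n=2^{-n}\eps$ and $L_n=2^n/\eta_n$. We choose terms $x_n$ of the net inductively. Write
\[s_n=\sum_{m\leq n}|x_m|,\qquad p_n=L_n\,(|x_n|\wedge s_{n-1}),\]
with $s_0=0$, and let $\phi_n$ be given by Corollary \ref{cor:functional} for $p_n$ and $\eta_n$. By the two properties of the net we can arrange that
\[\rho(p_n)<\eta_n\qquad\text{and}\qquad\phi_j(p_j\wedge L_n|x_n|)<2^{-n}\eta_j\quad\text{for } j<n.\]
For $N\in\N$ let
\[r_N=\sum_{j<N}\ \bigvee_{j<n\leq N}(p_j\wedge L_n|x_n|).\]
The $j$-th summand lies in $[0,p_j]$, and $\phi_j$ is at most $\eta_j$ on it. Its norm is therefore at most $3\eta_j$, and so $\|r_N\|\leq3\eps$.

Let $e=\sum_n2^{-n}|x_n|$, so that $\|e\|\leq1$. Identify the ideal generated by $e$ with $C(\Omega)$ in such a way that $e$ is the constant $1$. Then $s_n\leq2^n$. Call an index $n$ \emph{active} at $t\in\Omega$ if $|x_n(t)|>\eta_n$. As $L_n\eta_n=2^n$ and $(\eta_n)$ decreases, at every point we have:
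\begin{align}
&\text{if $j$ and some smaller index are active, then } s_j\leq p_j;\label{eq:act1}\\
&\text{if $n>j$ and $n$ is active, then } s_j\leq L_n|x_n|.\label{eq:act2}
\end{align}

Put $g_n=(|x_n|-2\eta_n)^+$. Take continuous functions $\chi_n:\Omega\to[0,1]$ equal to $1$ where $|x_n|\leq\eta_n$ and to $0$ where $|x_n|\geq2\eta_n$. For $0\leq m<n$ define
\[f_{mn}=g_n\prod_{m<j<n}\chi_j,\qquad v_n=f_{0n},\qquad z_n=\sum_{1\leq m<n}f_{mn}\wedge L_nv_m.\]
Since $g_n\chi_n=0$, the sequence $(f_{mn})_{n>m}$ is disjoint for each $m$. Hence $(v_n)$ is disjoint, and so is the whole family $(f_{mn}\wedge L_nv_m)_{1\leq m<n}$. It follows that $(z_n)$ is disjoint and that $0\leq v_n,z_n\leq|x_n|$.

\medskip
\emph{Step 3: comparison of norms.} We claim that $|x_n|-v_n\leq2\eta_ne+p_n$. At a point where $n$ and a smaller index are both active, this follows from \eqref{eq:act1}. At every other point $v_n=g_n$. Thus $\rho(|x_n|-v_n)\leq3\eta_n$, and in particular $\rho(v_n)\geq c-3\eps\geq3c/4$. Since at most one $v_n$ is non-zero at each point,
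\[\bigl||x(a)|-v(|a|)\bigr|\leq\sum_n|a_n|\,(|x_n|-v_n).\]
Therefore $|\rho(x(a))-\rho(v(a))|\leq3\eps\|a\|_\infty\leq\frac13\rho(v(a))$, and \eqref{eq:rho-E} gives
\[\tfrac23\,\rho(v(a))\leq\|x(a)\|\leq\tfrac{4}{3c}\,\rho(v(a)).\]
So $(x_n)$ is an unconditional basic sequence with constant $M=2/c$. The vector $\bigvee_n|a_nx_n|$ is dominated by the average of $|\sum_n\pm a_nx_n|$ over all choices of signs. We conclude that
\begin{equation}\label{eq:equiv}
\|a\|_\infty,\ \|v(a)\|,\ \|z(a)\|\leq M\|x(a)\|\qquad\text{and}\qquad\|x(a)\|\leq M\|v(a)\|.
\end{equation}

\medskip
\emph{Step 4: the overlaps survive.} Let $a<b$ be non-negative with $\|x(a)\|=\|x(b)\|=1/M$. Their entries are at most $1$. With $N=\max\supp b$, we claim that
\begin{equation}\label{eq:overlap}
g(a)\wedge g(b)\leq v(a)\wedge z(b)+r_N+\eps e.
\end{equation}
Fix a point where the left-hand side is positive. Some $m\in\supp a$ and some $n\in\supp b$ are active there.

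Suppose that at least three indices in $[1,N]$ are active, and let $j<k$ be the two largest. All active indices in $\supp a$ are at most $j$. By \eqref{eq:act1} and \eqref{eq:act2},
\[g(a)\leq s_j\leq p_j\wedge L_k|x_k|\leq r_N.\]
Suppose instead that $m$ and $n$ are the only active indices in $[1,N]$. Then $g(a)=a_mg_m$, $g(b)=b_ng_n$, $v_m=g_m$ and $f_{mn}=g_n$. If $g_n\leq L_ng_m$, then $z_n\geq g_n$ and \eqref{eq:overlap} holds. If not, then $g(a)\leq g_m<2^n/L_n\leq\eps$. The claim is proved.

Since $|x(a)|\leq g(a)+2\eps e$, and likewise for $b$, we deduce that
\[\|v(a)\wedge z(b)\|\geq\bigl\||x(a)|\wedge|x(b)|\bigr\|-6\eps\geq\frac cM-6\eps=\frac{c^2}{4}.\]
By homogeneity, monotonicity and \eqref{eq:equiv}, the vectors $u_n=v_n/\|v_n\|$ and $w_n=M^{-2}z_n/\|v_n\|$ form a linked pair, and $(u_n)$ is equivalent to $(x_n/\|v_n\|)$.
\end{proof}

\section{Main results}\label{sec:main}

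\subsection{SPR subspaces from linked pairs}
In this subsection we write $\|a\|=\|u(a)\|$. This norm depends only on $|a|$, is monotone, and dominates $\|a\|_\infty$.

Over the reals, a subsequence of $(u_n+w_n)$ will span an SPR subspace. This cannot work over $\C$, because a complex span of real vectors is closed under conjugation. We need complex vectors $w_n$ satisfying, for some $0<\delta\leq1$,
\begin{equation}\tag{L3}\label{L3}
\bigl\|u(a)\wedge|\Re(\lambda w(b))|\bigr\|\geq\delta\min\{\|a\|,\|b\|\}
\end{equation}
for all non-negative $a<b$ and all unimodular scalars $\lambda$. For a linked pair and real scalars, this is just \eqref{L2}.

One would like to give different phases to two equivalent disjoint subsequences, but $(u_n)$ need not have any. Instead we let the phase rotate with the logarithm of the ratio $w_n/u_m$. The function $t\mapsto t^{1+i\tau}$ was used by Kalton \cite{K} to break a conjugation symmetry in a different problem.

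\begin{lemma}\label{lem:twist}
If $(u_n),(w_n)$ is a linked pair, there are a normalized positive block sequence $(u_n')$ of $(u_n)$ and a disjoint sequence $(w_n')$ in $X_\C$ which satisfy \eqref{L1} and \eqref{L3} for complex scalars.
\end{lemma}

\begin{proof}
Suppose first that $M=\sup_n\|u_1+\dots+u_n\|$ is finite, so that $\|\cdot\|$ is equivalent to $\|\cdot\|_\infty$. Take $u_n'=u_{2n}$ and $w_n'=(w_{2n}+iw_{2n+1})/M$. Then \eqref{L1} holds. Condition \eqref{L3} follows from \eqref{L2} and the identity
\[M|\Re(\lambda w'(b))|=|\Re\lambda|\sum_nb_nw_{2n}+|\Im\lambda|\sum_nb_nw_{2n+1}\qquad(b\geq0).\]

Now suppose that $M=\infty$. Let $U_n=\sum_{m<n}u_m$ and $k_n=2^{n+1}/\delta$. If $a<b$ are non-negative unit vectors, replacing every $w_n$ by $w_n\wedge k_nU_n$ decreases $u(a)\wedge w(b)$ by at most $\sum_nw_n/k_n$. This vector has norm at most $\delta/2$. After halving $\delta$, we may thus assume that $w_n\leq k_nU_n$. Put
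\[R=\frac4\delta,\qquad\tau=\frac{\pi}{24\log(2R)},\qquad L=e^{\pi/(2\tau)},\qquad\widetilde w_n=w_n\Bigl(\frac{w_n}{U_n}\Bigr)^{i\tau},\]
with $\widetilde w_n=0$ where $w_n=0$. Each $\widetilde w_n$ is a continuous function of modulus $w_n$, so it defines an element of $X_\C$.

For non-zero non-negative $a<b$, write $\hat a=a/\|a\|$ and $\hat b=b/\|b\|$. Let $G(a,b)$ be the set of points where $u(\hat a)>0$ and the ratio $r=w(\hat b)/u(\hat a)$ lies in $[1/R,R]$. Outside this set, $u(\hat a)\wedge w(\hat b)\leq(u(\hat a)+w(\hat b))/R$. Hence
\begin{equation}\label{eq:balanced}
\text{if $h\geq0$ and $h\geq u(\hat a)\wedge w(\hat b)$ on $G(a,b)$, then $\|h\|\geq\delta/2$.}
\end{equation}
At a point of $G(a,b)$ there are unique $m\in\supp a$ and $n\in\supp b$ with $u_m,w_n>0$. There $U_n=u_m$, so
\begin{equation}\label{eq:phase}
\frac{\widetilde w_n}{w_n}=r^{i\tau}\,a_m^{i\tau}\,b_n^{-i\tau}\Bigl(\frac{\|b\|}{\|a\|}\Bigr)^{i\tau}.
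\end{equation}

Let $a<b$ be non-negative unit vectors with $\|b\|_\infty\leq1/(24L)$. Divide the circle into $24$ equal arcs. There is a restriction $a'$ of $a$ to a subset of its support such that $\|a'\|\geq1/24$ and the numbers $a_m^{i\tau}$, $m\in\supp a'$, lie in one arc. Choose a restriction $b'$ of $b$ in the same way. The entries of $b'$ are at most $\|b'\|/L$, so $b'$ has an initial segment $b''$ with
\[\|b'\|/L\leq\|b''\|\leq2\|b'\|/L.\]
By \eqref{eq:phase} there is a unimodular $\zeta$ such that the phase of $\widetilde w(b)$ is within an angle $\pi/8$ of $\zeta$ on $G(a',b')$, and within $\pi/8$ of $\zeta L^{-i\tau}=-i\zeta$ on $G(a',b'')$.

Given a unimodular $\lambda$, one of $\lambda\zeta$ and $-i\lambda\zeta$ is within $\pi/4$ of the real axis. Let $\beta\in\{b',b''\}$ be the corresponding vector. Since $\cos(3\pi/8)>1/3$, on $G(a',\beta)$ we have
\[u(a)\wedge|\Re(\lambda\widetilde w(b))|\geq\frac13\,\bigl(u(a')\wedge w(\beta)\bigr)\geq\frac1{72L}\Bigl(\frac{u(a')}{\|a'\|}\wedge\frac{w(\beta)}{\|\beta\|}\Bigr).\]
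By \eqref{eq:balanced}, the left-hand side has norm at least $\delta/(144L)$.

Finally, as $M=\infty$, there are successive intervals $I_j$ with $\|\one_{I_j}\|\geq24L$. Let $c_j=\one_{I_j}/\|\one_{I_j}\|$. Every unit vector $b$ in the span of the $c_j$ satisfies $\|b\|_\infty\leq1/(24L)$. So $u_j'=u(c_j)$ and $w_j'=\widetilde w(c_j)$ are as required.
\end{proof}

\begin{prop}\label{prop:linked-SPR}
Let the scalars be real or complex. Let $(u_n)$ be a normalized disjoint sequence in $X_+$ and $(w_n)$ a disjoint sequence in $X$ or $X_\C$, respectively, satisfying \eqref{L1} and \eqref{L3}. Put $Ta=u(a)+w(a)$. Suppose that $I\subseteq\N$ and $C>0$ satisfy
\begin{equation}\label{eq:moduli}
\bigl\||x|-|y|\bigr\|\leq C\bigl\||Tx|-|Ty|\bigr\|\qquad\text{for all } x,y\in c_{00}(I).
\end{equation}
Then $(u_n+w_n)_{n\in I}$ is equivalent to $(u_n)_{n\in I}$ and spans an SPR subspace. Moreover, \eqref{eq:moduli} holds whenever $\N\setminus I$ is infinite.
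\end{prop}

\begin{proof}
Write $D=||Tx|-|Ty||$. For the last assertion, let $a=||x|-|y||$ and take $k\notin I$ beyond the support of $a$. Where $w_k\neq0$ we have $w(x)=w(y)=0$, and so $D=u(a)$. Thus $D\geq u(a)\wedge(\|a\|\,|w_k|)$, and \eqref{L3} gives $\|D\|\geq\delta\|a\|$.

Now assume \eqref{eq:moduli}. Taking $y=0$, we get $\|x\|/C\leq\|Tx\|\leq2\|x\|$. Suppose that SPR fails, and take $f=Tx$, $g=Ty$ as in Theorem \ref{thm:facts}(b). If we keep the phases of $y$ and replace its modulus by $|x|$, then $y$ moves by at most $C\|D\|$. After rescaling, we obtain a fixed $0<\kappa<1$ and pairs $x,y\in c_{00}(I)$ with
\[|x|=|y|,\qquad\|x\|=1,\qquad\min_{|\lambda|=1}\|x-\lambda y\|\geq3\kappa,\]
for which $\|D\|$ is arbitrarily small. We reach a contradiction by bounding $\|D\|$ from below in terms of $\kappa$ and $\delta$.

On $\supp x$ write $x_n=\xi_n|x_n|$ and $y_n=\zeta_n|x_n|$, and put $\sigma_{mn}=\overline{\xi_m}\xi_n-\overline{\zeta_m}\zeta_n$. Partition $\supp x$ into at most $N=N(\kappa,\delta)$ classes, on each of which $\xi$ and $\zeta$ oscillate by at most $\kappa\delta/16$. Choose a class $P$ with $\|x\one_P\|\geq1/N$ and an index $m_0\in P$. Let $Z=\{n:|\sigma_{m_0n}|\geq\kappa\}$, which is disjoint from $P$. Since $|x_n-\xi_{m_0}\overline{\zeta_{m_0}}y_n|=|x_n||\sigma_{m_0n}|$, we have $3\kappa\leq\kappa+2\|x\one_Z\|$. Hence the intersection $Q$ of $Z$ with some class satisfies $\|x\one_Q\|\geq\kappa/N$. Taking $n_0\in Q$ and $\sigma=\sigma_{m_0n_0}$, we get
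\begin{equation}\label{eq:sigma}
|\sigma|\geq\kappa\qquad\text{and}\qquad|\sigma_{mn}-\sigma|\leq\kappa\delta/4\quad\text{for } m\in P,\ n\in Q.
\end{equation}

Put $t=\kappa/(2N)$. Let $k$ be the least integer for which $x\one_{P\cap[1,k]}$ or $x\one_{Q\cap[1,k]}$ has norm at least $t$. Exchanging $P$ and $Q$ only conjugates $\sigma$ in \eqref{eq:sigma}, so we may assume that it is the former. Then $k\in P$, and therefore $\|x\one_{Q\cap(k,\infty)}\|\geq t$. Scaling down, we find $a<b$ with
\[0\leq a\leq|x|\one_P,\qquad0\leq b\leq|x|\one_Q,\qquad\|a\|=\|b\|=t.\]
For $\lambda=\sigma/|\sigma|$ we claim that
\begin{equation}\label{eq:pointwise}
u(a)\wedge|\Re(\lambda w(b))|\leq\frac\delta2\,|w(b)|+\frac8{\kappa\delta}\,D.
\end{equation}
At a point where the left-hand side is positive, we have $u_m>0$ and $w_n\neq0$ for some $m\in\supp a$ and $n\in\supp b$. All other terms of both sequences vanish there. If $|\Re(\lambda w_n)|\leq\delta|w_n|/2$, the claim is clear. Otherwise $|\Re(\sigma_{mn}w_n)|\geq\kappa\delta|w_n|/4$ by \eqref{eq:sigma}. With $p=|x_m|u_m$ and $q=|x_nw_n|$, we then have
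\[D=\frac{\bigl||Tx|^2-|Ty|^2\bigr|}{|Tx|+|Ty|}\geq\frac{2p\,|x_n|\,|\Re(\sigma_{mn}w_n)|}{2(p+q)}\geq\frac{\kappa\delta}{8}\min\{p,q\},\]
which proves \eqref{eq:pointwise}. Taking norms and using \eqref{L1} and \eqref{L3}, we conclude that $\|D\|\geq\kappa\delta^2t/16$.
\end{proof}

\subsection{SPR subspaces from \texorpdfstring{$L_1$}{L1}}
Over the reals, the sufficiency of (A) follows from \cite[Theorem 5.1]{FOPT}. To cover both fields we use Aldous' theorem in the form in which it is proved in \cite{Al}. \emph{If $H$ is an infinite-dimensional reflexive subspace of real $L_1(\mathbb P)$, there are $1<p\leq2$, a non-zero random variable $\theta\geq0$ and a bounded sequence $(h_l)$ in $H$ such that}
\begin{equation}\label{eq:aldous}
\Ex\bigl[Ge^{ith_l}\bigr]\longrightarrow\Ex\bigl[Ge^{-\theta|t|^p}\bigr]\qquad\text{\emph{for all real $t$ and all }}G\in L_\infty(\mathbb P).
\end{equation}
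We then argue by compactness. Limit laws are used in a related way in \cite{ADRT} for spans of independent real random variables.

\begin{lemma}\label{lem:L1}
For $H$ and $p$ as above, both $H$ and $H_\C$ contain a copy of $\ell_p$ doing SPR in $L_1(\mathbb P)$.
\end{lemma}

\begin{proof}
Put $\Phi(s)=\Ex e^{-\theta s}$. For each $j\in\N$ there is a subsequence $(h^j_n)_n$ of $(h_l)$ with
\begin{equation}\label{eq:cf}
\bigl|\Ex e^{ih^j(a)}-\Phi(\|a\|_p^p)\bigr|\leq1/j\qquad\text{for all real $a\in c_{00}$ with }\|a\|_p\leq j.
\end{equation}
Indeed, once $k-1$ terms are chosen, the functions $G=\exp(i\sum_{n<k}a_nh^j_n-\theta s)$ with $|a_n|\leq j$ and $0\leq s\leq j^p$ are bounded by $1$ and form a compact subset of $L_1$. As $(h_l)$ is bounded, \eqref{eq:aldous} is uniform over these $G$ and over $|t|\leq j$. Choose the $k$-th term so that the error is at most $2^{-k}/j$. Taking $t=a_k$, $s=\sum_{n>k}|a_n|^p$ and summing over $k$ gives \eqref{eq:cf}.

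For large $j$, the sequence $(h_n^j)$ is equivalent to the basis of $\ell_p$ with constants independent of $j$. On the one hand, $\|a\|_p=1$ implies $\|h^j(a)\|_1\geq1-\Phi(1)-1/j$. On the other hand, $S_H$ is uniformly integrable, so
\[\gamma=\inf_{f\in S_H}\int_0^1(1-\Ex\cos tf)\,dt=\inf_{f\in S_H}\Ex\Bigl(1-\frac{\sin f}{f}\Bigr)>0.\]
If $\|h^j(a)\|_1=1$ and $\|a\|_p\leq1$, then $\gamma\leq1-\Phi(\|a\|_p^p)+1/j$, which bounds $\|a\|_p$ from below.

We treat complex scalars, with $z_n^j=h^j_{2n-1}+ih^j_{2n}$. The real case is the same with $z_n^j=h_n^j$. For complex $c\in c_{00}$ let $[c]=(\sum_n|\Re c_n|^p+|\Im c_n|^p)^{1/p}$. Then $\Re z^j(c)=h^j(a)$ for some $a$ with $\|a\|_p=[c]$. Thus, for large $j$, the sequences $(z_n^j)_n$ are uniformly equivalent to the basis of complex $\ell_p$.

Suppose that none of them spans an SPR subspace. Choose $f_j=z^j(c_j)$ and $g_j=z^j(d_j)$ as in Theorem \ref{thm:facts}(b) with $\eps=1/j$. The real seminorms $N_j(\alpha,\beta)=[\alpha c_j+\beta d_j]$ on $\C^2$ are uniformly equivalent to $\|\alpha f_j+\beta g_j\|_1$, so along a subsequence they converge to a seminorm $N$. This is a norm. Indeed, $\|g_j\|_1\to1$, so $N(\alpha,\beta)=0$ forces $|\alpha|=|\beta|$, and then the separation of $f_j$ and $g_j$ forces $\alpha=\beta=0$.

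By \eqref{eq:cf}, $\Ex e^{i\Re(\alpha f_j+\beta g_j)}\to\Ex e^{-\theta N(\alpha,\beta)^p}$. By L\'evy's continuity theorem, each $e^{-sN^p}=\lim_j e^{-sN_j^p}$ is the characteristic function of a law $\nu_s$ on $\C^2$, and $(f_j,g_j)$ converges in law to the mixture $\Ex\nu_\theta$. For $s>0$ the function $e^{-sN^p}$ is integrable, so $\nu_s$ has a density. Hence the limit law is not concentrated on the Lebesgue null set $\{|z_1|=|z_2|\}$. This contradicts $\||f_j|-|g_j|\|_1\to0$.
\end{proof}

\subsection{The answer to the Main Question}

\begin{theorem}\label{thm:main}
For every real Banach lattice $X$, the following are equivalent:
\begin{enumerate}[(i)]
\item $X$ contains an infinite-dimensional SPR subspace.
\item $X_\C$ contains an infinite-dimensional complex SPR subspace.
\item Some lattice homomorphism from $X$ into an $L_1$-space is an isomorphism on an infinite-dimensional reflexive subspace, or $X$ contains a linked pair.
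\end{enumerate}
In this case the subspaces in (i) and (ii) can be chosen isomorphic to $\ell_p$ for some $1<p\leq2$ or to the span of a disjoint sequence. In particular, they can be chosen with an unconditional basis.
\end{theorem}

\begin{proof}
Each of (i) and (ii) implies (iii), by Theorem \ref{thm:facts}(a), Proposition \ref{prop:necessity} and Lemma \ref{lem:C-B}.

If $X$ contains a linked pair, Proposition \ref{prop:linked-SPR} with $I=2\N$ gives (i). Applying Lemma \ref{lem:twist} first, we get (ii).

Finally, let $J:X\to L_1(\mu)$ be a lattice homomorphism which is an isomorphism on an infinite-dimensional reflexive subspace $H$. We may assume that $H$ is separable and, after a restriction and a change of density, that $\mu$ is a probability. By Lemma \ref{lem:L1}, each of $H$ and $H_\C$ contains a copy $E$ of $\ell_p$ such that $J(E)$ does SPR. Since $|Jf|-|Jg|=J(|f|-|g|)$ and $J$ is an isomorphism on $E$, the space $E$ does SPR as well.
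\end{proof}

The same tools single out the role of $c_0$.

\begin{theorem}\label{thm:c0}
A Banach lattice $X$ contains an SPR subspace isomorphic to $c_0$ if and only if $X_\C$ does, if and only if $X$ satisfies (C).
\end{theorem}

\begin{proof}
If (C) holds, use Lemma \ref{lem:C-B}, Lemma \ref{lem:twist} and Proposition \ref{prop:linked-SPR}. Conversely, apply Proposition \ref{prop:necessity} to an SPR copy of $c_0$. Alternative (1) is impossible and (2) is the conclusion. In case (3), $(u_n)$ is equivalent to a seminormalized unconditional basic sequence in $c_0$. So it has a subsequence equivalent to the basis of $c_0$, and this subsequence satisfies (C) by \eqref{eq:rho-u}.
\end{proof}

\begin{corr}\label{cor:AM}
For an AM-space $X$, over either field, the following are equivalent:
\begin{enumerate}[(i)]
\item There is a bounded disjoint sequence $(u_n)$ in $X_+$ with $\inf_n\rho(u_n)>0$.
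\item There is an SPR subspace isometric to $c_0$.
\item There is an infinite-dimensional SPR subspace.
\end{enumerate}
\end{corr}

\begin{proof}
Assume (iii). An operator from an AM-space into an $L_1$-space is weakly compact, and by the Dunford--Pettis property it is compact on reflexive subspaces. So (A) fails. Hence (B) holds, and \eqref{eq:rho-u} gives (i).

Assume (i), with $(u_n)$ normalized. The closed ideal generated by the vectors $u_{2n-1}$ satisfies (C). By Theorem \ref{thm:c0}, there is an SPR embedding $T$ of $c_0$ into this ideal (or its complexification) with $\|T\|\leq1$. As in \cite[Proposition 4.2]{GH}, we add a disjoint isometric copy: $Va=Ta+\sum_na_nu_{2n}$. Then $V$ is an isometry and $||Va|-|Vb||\geq||Ta|-|Tb||$. This gives (ii), which clearly implies (iii).
\end{proof}

\begin{corr}\label{cor:B}
Question \ref{q:B} has a negative answer.
\end{corr}

\begin{proof}
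Consider the AM-space from \cite[Section 4.1]{GH},
\[X=\bigl\{f\in C_0[1,\omega^2): f(\omega\cdot n)=\tfrac1nf(\omega\cdot(n-1)+1)\text{ for all }n\geq1\bigr\},\]
in which $X^a$ has infinite codimension. Here $\rho(f)\leq\sup_n|f(\omega\cdot n)|$ and $|f(\omega\cdot n)|\leq\|f\|/n$. At most one term of a disjoint sequence is non-zero at each point $\omega\cdot n$. So $\rho(u_k)\to0$ for every bounded disjoint sequence $(u_k)$, and Corollary \ref{cor:AM} applies.
\end{proof}

This negative answer can also be read off from \cite[Proposition 4.12]{GH}, since every infinite-dimensional subspace of that space contains $c_0$. The contribution of Corollary \ref{cor:AM} is the correct condition. Our next application shows how (A) and (B) can be checked in lattices that are in general neither order continuous nor AM-spaces.

\begin{corr}\label{cor:vector}
Let $K$ be an infinite compact Hausdorff space and $Y\neq\{0\}$ a Banach lattice. Then $C(K;Y)$ contains an infinite-dimensional SPR subspace if and only if $Y$ contains one, or $Y$ contains $c_0$, or $K'$ is infinite.
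\end{corr}

\begin{proof}
Both $Y$ and $C(K)$ are sublattices of $X=C(K;Y)$. If $Y$ contains $c_0$, it contains a positive disjoint sequence equivalent to the basis of $c_0$ \cite[Theorem 2.4.12]{MN}, and the corresponding constant functions satisfy (C). This proves sufficiency. For the converse, assume that $K'$ is finite and that $Y$ does not contain $c_0$. Then $Y$ is order continuous. We show that (A) passes from $X$ to $Y$ and that (B) fails in $X$.

Let $J$ and a reflexive subspace $H$ witness (A). As $K$ is scattered, the positive functional $f\mapsto\int Jf$ has the form $\sum_t\phi_t(f(t))$ with $\phi_t\in Y_+^*$ and $\sum_t\|\phi_t\|<\infty$. So finitely many terms of $\sum_t\phi_t(|f(t)|)$ already define an equivalent norm on $H$. Let $J_t$ be the canonical map of $Y$ into its completion under $\phi_t(|\cdot|)$. Some operator $f\mapsto J_t(f(t))$ is not strictly singular on $H$, and then $J_t$ witnesses (A) for $Y$.

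Suppose that $(u_n),(w_n)$ is a linked pair in $X$. Since $Y$ is order continuous, $\rho(f)\leq\max_{t\in K'}\|f(t)\|$. By \eqref{eq:rho-u}, the span of $(u_n)$ embeds into a finite power of $Y$, so it does not contain $c_0$. Apply Corollary \ref{cor:functional} in $Y$ to the supremum of a finite $\delta/4$-net of $u_1(K)$. We get $\phi\in Y_+^*$ with $\|z\|\leq\delta/2+\phi(z)$ whenever $0\leq z\leq u_1(t)$ and $t\in K$.

The continuous functions $g_n(t)=\phi(u_1(t)\wedge w_n(t))$ tend to $0$ pointwise. As $K'$ is finite, there are $1<n_1<n_2<\dots$ such that the sets $\{g_{n_k}\geq2^{-k-2}\delta\}$ are finite and pairwise disjoint. If $b\geq0$ is supported on $\{n_k\}$ and $\|u(b)\|=1$, then
\[\delta\leq\|u_1\wedge w(b)\|\leq\delta/2+\delta/4+\|\phi\|\,\|b\|_\infty.\]
Thus $(u_{n_k})$ is equivalent to the basis of $c_0$, a contradiction.
\end{proof}

\subsection{Lattices with prescribed SPR subspaces}
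In order continuous lattices and in AM-spaces, an infinite-dimensional SPR subspace always brings with it an SPR copy of some $\ell_p$ or of $c_0$. One might hope for the same in general. In fact, the last assertion of Theorem \ref{thm:main} cannot be improved. The norm below is modelled on that of the free Banach lattice \cite{ART}, restricted to a countable set of functionals with two-point support.

\begin{theorem}\label{thm:prescribed}
Let $F$ be an infinite-dimensional real or complex Banach space with an unconditional basis. There is a separable Banach lattice over the same field with the following property: an infinite-dimensional Banach space is isomorphic to an SPR subspace of it if and only if it is isomorphic to a subspace of $F$.
\end{theorem}

\begin{proof}
Renorm $F$ so that its basis $(e_n)$ is normalized and $1$-unconditional. Let $\Lambda=\{1\}$ for real scalars and $\Lambda=\{1,i\}$ for complex scalars. Let $\Gamma$ be the set of all $\gamma=(m,n,r,\epsilon)$ with $1\leq m<n$, $r\in\mathbb Z$, $|r|\leq n+1$ and $\epsilon\in\Lambda$, and put $\gamma^*=e_m^*+2^re_n^*$. Call a non-negative $\nu\in c_{00}(\Gamma)$ \emph{admissible} if $\|\sum_\gamma\nu_\gamma\gamma^*\|_{F^*}\leq1$. The scalar functions $h$ on $\Gamma$ for which
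\[\|h\|=\sup\Bigl\{\sum_\gamma\nu_\gamma|h(\gamma)|:\nu\text{ admissible}\Bigr\}\]
is finite form a Banach lattice containing $c_{00}(\Gamma)$.

Let $u_m$ be the indicator of the set of $\gamma$ with first coordinate $m$. Let $w_n(\gamma)=\epsilon2^r$ if the second coordinate of $\gamma$ is $n$, and $w_n(\gamma)=0$ otherwise. Both sequences are disjoint, each $w_n$ is finitely supported, and $\|u(a)\|,\|w(a)\|\leq\|a\|_F$. Let $Z$ be the closed span of $c_{00}(\Gamma)$ and the $u_m$. It is a sublattice, because $|u(a)+z|-u(|a|)\in c_{00}(\Gamma)$ for $z\in c_{00}(\Gamma)$. We claim that
\begin{equation}\label{eq:quotient}
\|u(a)+z\|\geq\|a\|_F\qquad\text{for all } a\in c_{00},\ z\in c_{00}(\Gamma).
\end{equation}
Take $f\geq0$ in $S_{F^*}$, supported on $\supp a$, with $f(|a|)=\|a\|_F$. For large $n$, give the point $(m,n,-n,1)$ the weight $f_m/(1+2^{-n}\sum_kf_k)$. These weights are admissible and avoid the support of $z$. Letting $n\to\infty$ proves \eqref{eq:quotient}. In particular $\|u(a)\|=\|a\|_F$, so \eqref{L1} holds. Also, the quotient of $Z$ by the closure of $c_{00}(\Gamma)$ is isometric to $F$.

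Next we check \eqref{L3}. Let $a<b$ be non-negative unit vectors and $|\lambda|=1$. Fix $\epsilon\in\Lambda$ with $|\Re(\lambda\epsilon)|\geq1/\sqrt2$. The coordinates with $a_m<2^{-m-1}$ have total norm at most $1/2$. So there is $f\geq0$ in $S_{F^*}$, supported where $a_m\geq2^{-m-1}$, with $f(a)\geq1/2$. Choose $g$ for $b$ in the same way. For $m\in\supp f$ and $n\in\supp g$, let $r$ be the integer with $a_m\leq2^rb_n<2a_m$. Then $|r|\leq n+1$, and we give $\gamma=(m,n,r,\epsilon)$ the weight $\nu_\gamma=f_mg_nb_n/3$. Since
\[0\leq\sum_\gamma\nu_\gamma\gamma^*\leq\tfrac13\,g(b)f+\tfrac23\,f(a)g,\]
these weights are admissible. At each such $\gamma$, the function $u(a)\wedge|\Re(\lambda w(b))|$ is at least $a_m/\sqrt2$. Its norm is therefore at least $f(a)g(b)/(3\sqrt2)\geq1/(12\sqrt2)$.

For $Ta=u(a)+w(a)$ we have $|Tx|-|Ty|-u(|x|-|y|)\in c_{00}(\Gamma)$. Hence \eqref{eq:quotient} gives \eqref{eq:moduli} with $I=\N$. By Proposition \ref{prop:linked-SPR}, $Z$ contains an SPR copy of $F$, and so of every subspace of $F$.

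For the converse we use the gliding hump of \cite[Proposition 2.3]{GH}. Let $E\subseteq Z$ be an infinite-dimensional SPR subspace, with $c$ as in Theorem \ref{thm:facts}(a). Given $x\in S_E$ and $z\in c_{00}(\Gamma)$, choose $y\in S_E$ vanishing on the support of $z$. Then $|x|\wedge|y|\leq|x-z|$, so $\|x-z\|\geq c$. Thus the quotient map from $Z$ onto $F$ is an isomorphism on $E$.
\end{proof}

If $F$ is Tsirelson's space, we obtain a Banach lattice with infinite-dimensional SPR subspaces, none of which contains $c_0$ or any $\ell_p$. This lattice satisfies neither (A) nor (C), so general linked pairs are needed in Theorem \ref{thm:main}.

\subsection{Open questions}
The construction of $\rho$ can be applied to any lattice seminorm, so it can be iterated. In $C(K)$ the $n$-th iterate is the supremum over $K^{(n)}$. Theorem \ref{thm:c0} and the results of \cite{GH,GHT} suggest the following.

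\begin{question}
Do transfinite iterates of $\rho$ determine for which countable ordinals $\alpha$ a Banach lattice contains an SPR copy of $C[1,\omega^\alpha]$?
\end{question}

The proof of Theorem \ref{thm:prescribed} relies on the atoms of $F$ to make each $w_n$ finitely supported.

\begin{question}
Does Theorem \ref{thm:prescribed} hold for every separable Banach lattice $F$, and in particular for $F=L_1[0,1]$?
\end{question}

\begin{thebibliography}{99}

\bibitem{ADRT} P. Abdalla, J. de Dios Pont, J. P. G. Ramos and M. A. Taylor, \emph{Stable phase retrieval for spans of independent random variables}, arXiv:2607.06693.

\bibitem{AG} R. Alaifari and P. Grohs, \emph{Phase retrieval in the general setting of continuous frames for Banach spaces}, SIAM J. Math. Anal. \textbf{49} (2017), 1895--1911.

\bibitem{AK} F. Albiac and N. J. Kalton, \emph{Topics in Banach Space Theory}, Springer, 2006.

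\bibitem{Al} D. J. Aldous, \emph{Subspaces of $L^1$, via random measures}, Trans. Amer. Math. Soc. \textbf{267} (1981), 445--463.

\bibitem{AB} C. D. Aliprantis and O. Burkinshaw, \emph{Positive Operators}, Springer, 2006.

\bibitem{ART} A. Avil\'es, J. Rodr\'iguez and P. Tradacete, \emph{The free Banach lattice generated by a Banach space}, J. Funct. Anal. \textbf{274} (2018), 2955--2977.

\bibitem{B} E. Bilokopytov, \emph{Disjointly non-singular operators and various topologies on Banach lattices}, preprint.

\bibitem{CCD} J. Cahill, P. G. Casazza and I. Daubechies, \emph{Phase retrieval in infinite-dimensional Hilbert spaces}, Trans. Amer. Math. Soc. Ser. B \textbf{3} (2016), 63--76.

\bibitem{CDFF} R. Calderbank, I. Daubechies, D. Freeman and N. Freeman, \emph{Stable phase retrieval for infinite dimensional subspaces of $L_2(\mathbb R)$}, arXiv:2203.03135.

\bibitem{CGH} M. Cam\'u\~nez, E. Garc\'ia-S\'anchez and D. de Hevia, \emph{A characterization of complex stable phase retrieval in Banach lattices}, arXiv:2504.06693.

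\bibitem{CPT} M. Christ, B. Pineau and M. A. Taylor, \emph{Examples of H\"older-stable phase retrieval}, arXiv:2205.00187.

\bibitem{FOPT} D. Freeman, T. Oikhberg, B. Pineau and M. A. Taylor, \emph{Stable phase retrieval in function spaces}, Math. Ann. \textbf{390} (2024), 1--43.

\bibitem{GH} E. Garc\'ia-S\'anchez and D. de Hevia, \emph{Isometric embeddings into $C(K)$-spaces doing stable phase retrieval}, arXiv:2512.08110.

\bibitem{GHT} E. Garc\'ia-S\'anchez, D. de Hevia and M. A. Taylor, \emph{On the existence of large subspaces of $C(K)$ that perform stable phase retrieval}, arXiv:2512.08114.

\bibitem{K} N. J. Kalton, \emph{An elementary example of a Banach space not isomorphic to its complex conjugate}, Canad. Math. Bull. \textbf{38} (1995), 218--222.

\bibitem{MN} P. Meyer-Nieberg, \emph{Banach Lattices}, Springer, 1991.

\end{thebibliography}

\end{document}
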